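# UNBIASED SEQUENTIAL SPLINE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to estimate a density without bias by a random function which is itself a density. The densities are defined on the $d$-dimensional torus, have a known positive lower bound, and satisfy a known Lipschitz condition of order $\alpha$ in $L^p$. An unbiased sequential estimator of this kind exists if and only if $s=\alpha-d/p>0$. Its sample size $\tau$ can be made to satisfy
$$\Pr\{\tau>t\}=O\big(t^{-s/(2s+d)}(\log t)^{-s/(2s+2d)}\big),$$
and at no interior density of the class can $O$ be replaced by $o$. The estimator is a spline with nonnegative coefficients. For $p=\infty$ it can also have the minimax $L^1$-rate for samples of size $n$, while reading at most $n$ observations with probability tending to one. For estimators required only to be nonnegative and unbiased, the moment $E[\hat f(y)\tau^q]$ can be finite at an interior density, for almost every $y$, if and only if $q<1-\sqrt{d/(2s+d)}$.

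**1. Introduction.** The spline estimators of Ciesielski [4] come from positive operators which take densities into densities. His direct, saturation and inverse theorems describe the bias of these estimators and show that its order cannot be better than the square of the window. Some bias is unavoidable for every method with a fixed sample size, as Rosenblatt [13] showed for the class of continuous densities. Quantitative obstructions to small bias are given in [10] and [5]. This leads to the question studied here. If the sample size may be random, can an estimator be a probability density and have no bias at all, and how does the number of observations then depend on the smoothness?

Rychlik [14] constructed unbiased kernel estimators with a random sample size by what is now a standard debiasing method (cf. [12]). Estimators obtained in this way may be negative, and this excludes them from pseudo-marginal algorithms [1]. Jacob and Thiery [8] proved that no general procedure removes the negative values, even if the mean is known to exceed a positive constant. For bounded variables there is the theory of Bernoulli factories [9], [7], which was combined with multilevel expansions in the simulation of diffusions [3]. The closest model for our theorems is the work of Holtz, Nazarov and Peres [6]. There the smoothness of a function of one Bernoulli parameter is related to the tail of the number of tosses needed to simulate it. We know of no corresponding result for densities.

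We answer the question on the torus, for densities with a known positive lower bound and a known bound $L\delta^\alpha$ for the modulus of smoothness in $L^p$. If $s=\alpha-d/p\le0$, no nonnegative unbiased estimator exists (Proposition 5.3). If $s>0$, Theorems 4.3 and 6.1 give the best possible order of the tail of the sample size. It is the rate $t^{-s/(2s+d)}$ improved by a fractional power of the logarithm. If the estimator need not integrate to one, Theorems 4.6 and 6.4 give a different critical exponent, which is in general irrational. For $d=1$ and $s=2$ the two answers are $t^{-2/5}(\log t)^{-1/3}$ and $1-1/\sqrt5$. The inverse theorems cover all sequential estimators of the respective kind, and they hold at each interior density of the class.

The construction uses the operators of [4], Huber's linear Bernoulli factory [7], the Poisson product estimator of an exponential (see [2]) and rejection sampling. Each spline coefficient is written as an exponential minus a small remainder. The exponential has a cheap nonnegative estimator. The remainder is expensive, but it is seldom needed. The balance between the two produces both exponents.

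**2. The densities and the splines.** Let $\mathbb T=R^d/Z^d$. Fix $1\le p\le\infty$, $\alpha>0$, $L>0$, $0<\kappa<1$ and an integer $r>\max(\alpha,1)$. With $\omega_{r,p}$ denoting the modulus of smoothness of order $r$ in $L^p(\mathbb T)$, put
$$|f|_{\alpha,p}=\sup_{\delta>0}\delta^{-\alpha}\omega_{r,p}(f;\delta),\qquad \mathscr D=\Big\{f:\ \int f=1,\ f\ge\kappa,\ |f|_{\alpha,p}\le L\Big\}.\tag{2.1}$$
A density $f\in\mathscr D$ is called *interior* if $\operatorname{ess\,inf}f>\kappa$ and $|f|_{\alpha,p}<L$. The uniform density is interior.

Let $s=\alpha-d/p$. For $s>0$ define
$$\gamma=\frac s{2s+d},\qquad \eta=\frac s{2s+2d},\qquad \gamma_*=1-\sqrt{\frac d{2s+d}}.\tag{2.2}$$
Then
$$0<\gamma<\gamma_*<1,\qquad \gamma,\eta<\tfrac12,\qquad \gamma(1+2\eta)=2\eta.\tag{2.3}$$
In this case the Nikol'skii embedding theorem [11] shows that $\mathscr D$ is uniformly bounded and equicontinuous, and that $\omega_{r,\infty}(f;\delta)\le C\delta^s$ on $\mathscr D$. In Sections 2–4 the positive constants $C,c,C_0,\dots$ depend only on the parameters of $\mathscr D$. We write $a\sim b$ if $ca\le b\le Ca$.

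Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and let $U$ be an independent source of random numbers.

DEFINITION 2.4. A *nonnegative estimator* consists of a stopping time $\tau\ge1$ of the filtration $\mathscr F_t=\sigma(U,X_1,\dots,X_t)$ and an $\mathscr F_\tau\otimes\mathrm{Borel}$ measurable function $\hat f(y)\ge0$, $y\in\mathbb T$. It is *unbiased* on a class if, for each $f$ in the class, $\tau<\infty$ a.s. and $E\hat f(y)=f(y)$ for almost every $y$. It is *bona fide* if $\int\hat f=1$ a.s.

Let $h=h_j=2^{-j}$, with $j$ large. For $i\in(Z/2^jZ)^d$ let $N_{j,i}$ be the periodic tensor product B-spline of order $r$ with step $h$ and first knot $ih$, and let $M_{j,i}=h^{-d}N_{j,i}$. Thus $\sum_iN_{j,i}=1$ and $\int M_{j,i}=1$. The periodic version of Ciesielski's operator and its Boolean sum are
$$Q_jf=\sum_i(f,M_{j,i})N_{j,i},\qquad P_j=I-(I-Q_j)^r,$$
where $(f,g)=\int fg$.

PROPOSITION 2.5. *Let $s>0$. For all large $j$ there are functions $l_{j,i}$ and $k_{j,i}$, bounded by $Ch^{-d}$ and supported within distance $Ch$ of $ih$, such that*
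$$P_jf=\sum_i(f,l_{j,i})N_{j,i},\qquad P_jf-P_{j-1}f=\sum_i(f,k_{j,i})N_{j,i},\qquad h^d\sum_il_{j,i}=1.$$
*Moreover, for $f\in\mathscr D$,*
$$\|f-P_jf\|_\infty\le Ch^s,\qquad |(f,k_{j,i})|\le Ch^s,\qquad (f,l_{j,i})\ge\tfrac34\kappa.$$

Proof. Take $l_{j,i}=\sum_{a=1}^r(-1)^{a+1}\binom raQ_j^{a-1}M_{j,i}$. The operator $Q_j$ is symmetric, positive and local, and $Q_j1=1$. This gives the size, the support and the two identities for $l_{j,i}$, as well as $\int l_{j,i}=1$. The last inequality then follows by equicontinuity. The functions $k_{j,i}$ are obtained from the two-scale relation for B-splines.

By [4], (2.12) and (2.13), the operator $I-Q_j$ on $R^d$ lowers the degree of every polynomial of total degree less than $r$. Hence $P_j$ reproduces such polynomials. Locality and Whitney's theorem give $\|f-P_jf\|_\infty\le C\omega_{r,\infty}(f;h)$. Finally, the B-spline coefficients of a spline are bounded by a constant times its maximum ([4], Proposition 2.9, applied in each variable).

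**3. Unbiased estimation of the spline coefficients.** In Sections 3 and 4 it is assumed that $s>0$. Fix $\rho\in(\gamma_*,1)$ and an integer $m>1/(1-\rho)$. Each call of a *procedure* uses fresh observations and fresh random numbers. Its *cost* $\sigma$ is the number of observations read.

We use the following theorem of Huber [7]. For each $A>1$ there is an algorithm which turns i.i.d. Bernoulli variables with unknown parameter $\pi\le1/(2A)$ into one Bernoulli variable with parameter $A\pi$. The mean number of inputs is at most $CA$, with $C$ absolute. For $A\le1$ a single input is clearly sufficient.

LEMMA 3.1. *Let a procedure of mean cost at most $t$ return a variable $Z$ with $E|Z|^m\le b^m$, where $b$ is known. Then there is a procedure returning a variable $Z^*$ such that*
$$EZ^*=EZ,\qquad |Z^*|\le C_0b,\qquad E\sigma^\rho\le Ct^\rho.$$
*If $Z\ge0$, then one can take $Z^*\ge0$.*

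Proof. Let first $b=1$ and $Z\ge0$. Put $Z_0=Z1_{\{Z\le1\}}$ and $Z_k=Z1_{\{2^{k-1}<Z\le2^k\}}$ for $k\ge1$. One call yields a Bernoulli variable with parameter $\pi_k=2^{-k}EZ_k\le2^{-(k-1)m}$.

Let $A_k=2^{(k-1)m-1}$ and $C_0=\sum_k2^k/A_k$. Choose $k$ with probability $2^k/(C_0A_k)$, produce a Bernoulli variable with parameter $A_k\pi_k$, and multiply it by $C_0$. The mean of the result is $\sum2^k\pi_k=EZ$. Given $k$, the mean cost is at most $C2^{km}t$ by Wald's identity. Jensen's inequality now gives
$$E\sigma^\rho\le Ct^\rho\sum_k2^{k(1-m+m\rho)}\le Ct^\rho.$$
In general, apply this to $Z_+/b$ and $Z_-/b$, subtract, and multiply by $b$.

Put
$$T_j=h_j^{-2s-d},\qquad a_{j,i}=(f,k_{j,i}).$$
The average of $k_{j,i}$ over $\lceil T_j\rceil$ observations has mean $a_{j,i}$. By Proposition 2.5 and Rosenthal's inequality its $L^m$-norm is at most
$$C\big(h^s+(T_jh^d)^{-1/2}+(T_jh^d)^{-1+1/m}\big)\le Ch^s.$$
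Thus Lemma 3.1 provides an unbiased estimator $a^*_{j,i}$ of $a_{j,i}$ with $|a_{j,i}^*|\le b_j:=C_1h_j^s$ and $E\sigma^\rho\le CT_j^\rho$.

Now let numbers $\theta_j,t_j$ be given such that
$$\theta_j\ge b_j,\qquad t_j\ge1,\qquad \theta_jt_j\ge\max_i\|k_{j,i}\|_\infty,\tag{3.2}$$
and put $\beta_j=b_j^2/\theta_j$. Read a Poisson number $\sigma$ of observations, with mean $t_j$. From this one sample compute, for all $i$,
$$A_{j,i}=\prod_{k=1}^{\sigma}\Big(1+\frac{k_{j,i}(X_k)}{\theta_jt_j}\Big)\ge0,\qquad \bar A_j=h^d\sum_iA_{j,i}.$$
Then $EA_{j,i}=\exp(a_{j,i}/\theta_j)\le e$.

LEMMA 3.3. *There is a procedure with $E\sigma^\rho\le CT_j^\rho$ returning $B_{j,i}\in[0,2\beta_j]$ such that*
$$\theta_jEA_{j,i}+EB_{j,i}=\theta_j+\beta_j+a_{j,i}\qquad\text{for }f\in\mathscr D.\tag{3.4}$$

Proof. We drop the indices. Choose $K\ge2$ with $\Pr\{K=k\}=2^{1-k}$, take independent copies $a_1^*,\dots,a_K^*$ of $a^*$, and put
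$$B=\beta-\frac{2^{K-1}}{K!\,\theta^{K-1}}\,a_1^*\cdots a_K^*.$$
Since $2^{k-1}\le k!$ and $b\le\theta$, the subtracted term is at most $\beta$ in absolute value. Its mean is $\theta e^{a/\theta}-\theta-a$, which gives (3.4). The bound for the cost follows from the subadditivity of $x^\rho$ and from $EK<\infty$.

LEMMA 3.5. *There is $c_0>0$ such that $v:=(\theta_j^2t_jh^d)^{-1}\le c_0j$ implies*
$$E\big[A_{j,i}^m;\ \bar A_j>4\big]\le C.$$

Proof. For $|x|\le1$ and an integer $k\ge1$ we have $(1+x)^k\le1+kx+2^kx^2$. Hence, for $k\le2m$,
$$EA_{j,i}^k=\exp\Big(t_j\int\Big[\Big(1+\frac{k_{j,i}}{\theta_jt_j}\Big)^k-1\Big]f\Big)\le Ce^{Cv}.$$
The sample is a Poisson process, so $A_{j,i}$ and $A_{j,i'}$ are independent when $k_{j,i}$ and $k_{j,i'}$ have disjoint supports. For each $i$ this fails for a bounded number of $i'$ only. Since $E\bar A_j\le e$, Chebyshev's inequality gives $\Pr\{\bar A_j>4\}\le Ch^de^{Cv}$. By the Schwarz inequality the mean in question is at most $C2^{-jd/2}e^{Cv}$, which is bounded if $c_0$ is small.

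**4. The direct theorems.** Let $n$ be large and let $J$ be defined by $T_J\le n<T_{J+1}$, so that $h_J^s\sim n^{-\gamma}$. Suppose that $\theta_j,t_j$ satisfy (3.2) for $j>J$, and that
$$u:=C_0h_J^s+\sum_{j>J}(\theta_j+\beta_j)\le\kappa/2.\tag{4.1}$$

Let $\hat l_i$ be the average of $l_{J,i}$ over a sample of size $n$, and put
$$g_n=\sum_i\hat l_iN_{J,i},\qquad \Omega=\{\min_i\hat l_i\ge\kappa/2\}.$$
Then $\int g_n=1$ and $Eg_n=P_Jf$. Bernstein's inequality gives $\Pr(\Omega^c)\le h_J^{-d}\exp(-ch_J^{-2s})$. Consequently, for large $n$, Lemma 3.1 applies to $Z_i=(\hat l_i-u)1_{\Omega^c}$ with $b=h_J^s$.

We introduce the following random splines, called *pieces*. In 2° and 4° the index $i$ is first drawn uniformly at random.

1° $Y=1_\Omega\,(g_n-u)$.

2° $Y=(C_0h_J^s+Z_i^*)M_{J,i}$.

3° $Y=\theta_j\sum_iA_{j,i}N_{j,i}$, one piece for each $j>J$.

4° $Y=B_{j,i}M_{j,i}$, one piece for each $j>J$.

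All of them have nonnegative B-spline coefficients. The means of 1° and 2° add up to $P_Jf-u+C_0h_J^s$. By (3.4), the means of 3° and 4° add up to $\theta_j+\beta_j+P_jf-P_{j-1}f$. Summing over all pieces, we obtain
$$\sum EY(y)=f(y)\qquad\text{for all }y\in\mathbb T,\ f\in\mathscr D.\tag{4.2}$$

THEOREM 4.3. *Let $s>0$. For every $n\ge1$ there is a bona fide estimator, which is a spline with nonnegative B-spline coefficients, such that for all $f\in\mathscr D$*
$$E\hat f(y)=f(y)\ \text{ for all }y,\qquad E\|\hat f-f\|_1\le Cn^{-\gamma},$$
*and*
$$\Pr\{\tau>t\}\le Ct^{-\gamma}\big(\log(et/n)\big)^{-\eta}\qquad\text{for }t\ge n.\tag{4.4}$$

Proof. It is sufficient to consider large $n$, since the remaining cases follow by changing $C$. For $j>J$ let $\ell=j-J$ and
$$\theta_j=b_j\ell^{\eta},\qquad t_j=C_2T_j\ell^{-1-2\eta},\qquad\text{so that}\quad\beta_j=b_j\ell^{-\eta}.$$
Then $\theta_jt_jh^d=C_1C_2h^{-s}\ell^{-1-\eta}$ and $v=\ell/(C_1^2C_2)$. For large $C_2$, both (3.2) and the hypothesis of Lemma 3.5 hold. Also $u\le Cn^{-\gamma}$, so (4.1) holds.

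By Lemmas 3.5 and 3.1 we may replace 3° by
$$Y=\theta_j1_{\{\bar A_j\le4\}}\sum_iA_{j,i}N_{j,i}+\theta_j\big(A_{j,i'}1_{\{\bar A_j>4\}}\big)^*M_{j,i'},$$
where $i'$ is uniform and the second term is produced by a separate call. The mean is unchanged, $\int Y\le C\theta_j$, and $E\sigma^\rho\le Ct_j^\rho$.

Each piece now has a deterministic *weight* $w$ with $\int Y\le w$. The weights of the four kinds are $1$, $2C_0h_J^s$, $C\theta_j$ and $2\beta_j$. Their sum $W$ satisfies $0\le W-1\le Cn^{-\gamma}\le\frac14$.

A *round* consists in choosing a piece with probability $w/W$, computing $Y$, and accepting it with probability $w^{-1}\int Y$. Independent rounds are performed until the first acceptance, and then $\hat f=Y/\int Y$. By (4.2), in one round
$$E\Big[\frac{Y(y)}{\int Y};\ \text{acceptance}\Big]=\frac{f(y)}W.$$
Integration shows that the probability of acceptance is $1/W$. Summing the geometric series over the rounds gives $E\hat f(y)=f(y)$.

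The first round chooses and accepts 1° with probability $(1-u)\Pr(\Omega)/W\ge1-Cn^{-\gamma}$. In that event $\tau=n$ and $\|\hat f-g_n\|_1\le2u$. We also have
$$E\|g_n-f\|_1\le C\big(h_J^s+(nh_J^d)^{-1/2}\big)\le Cn^{-\gamma},$$
and always $\|\hat f-f\|_1\le2$. This proves the bound for the risk, and (4.4) for $n\le t<2n$.

Put $G(t)=t^{-\gamma}(1+\log_+(t/n))^{-\eta}$ for $t>0$. By (2.3) we have $t_j^{-\gamma}\sim h^s\ell^{2\eta}$. Therefore $\theta_j\le CG(t_j)$, and clearly $\beta_j\le CG(T_j)$. By Markov's inequality the cost $\sigma$ of one round satisfies
$$\Pr\{\sigma>t\}\le1_{\{t<n\}}+C\sum_xG(x)\min\big(1,(x/t)^\rho\big),\tag{4.5}$$
where $x$ runs over $n$ and all the $t_j$ and $T_j$ with $j>J$. Each interval $[2^k,2^{k+1})$ contains a bounded number of these points. Moreover, $G(x)\le(t/x)^\gamma G(t)$ for $x\ge t$, and $G(x)\le C(t/x)^{\gamma_*}G(t)$ for $x\le t$. Since $\gamma_*<\rho$, the sum in (4.5) is at most $CG(t)$.

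If $\tau>t$, then for some $k$ the $k$-th round is performed and costs more than $2^{-k}t$. Hence
$$\Pr\{\tau>t\}\le\sum_{k\ge1}(W-1)^{k-1}\big(1_{\{2^{-k}t<n\}}+CG(2^{-k}t)\big).$$
Let $t\ge2n$. The indicator vanishes for $k=1$, and for $k\ge2$ we use $(W-1)1_{\{x<n\}}\le CG(x)$. Since $G(x/2)\le2G(x)$, the sum is at most $C\sum4^{-k}G(2^{-k}t)\le CG(t)$, and (4.4) follows.

For $p=\infty$, the quantity $n^{-\gamma}$ is the classical minimax $L^1$-rate for samples of size $n$. Thus the bias can be removed completely, at this rate, by reading more than $n$ observations with probability $O(n^{-\gamma})$.

If $\hat f$ need not integrate to one, then $\Pr\{\tau>t\}$ no longer measures the difficulty of the problem. Indeed, take an independent $K$ with $\Pr\{K\ge k\}=2^{1-k}$, stop at $\min(\tau,K)$, and return $2^{\tau-1}\hat f\,1_{\{\tau\le K\}}$. The estimator remains unbiased and its mean sample size is at most 2. This operation leaves unchanged the quantity $E[\hat f(y);\tau>t]$, which is the part of $f(y)$ supplied by samples longer than $t$. For a bona fide estimator its integral over $y$ equals $\Pr\{\tau>t\}$.

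THEOREM 4.6. *Let $s>0$. There is a nonnegative estimator such that for all $f\in\mathscr D$, $y\in\mathbb T$ and $t\ge1$*
$$E\hat f(y)=f(y),\qquad E[\hat f(y);\ \tau>t]\le Ct^{-\gamma_*}.$$

Proof. Let $\xi=\sqrt{d(2s+d)}-d$. Then $0<\xi<s$ and
$$\frac{\xi}{d+\xi}=\frac{2s-\xi}{2s+d}=\gamma_*.\tag{4.7}$$
Take $\theta_j=C_1h^{\xi}$ and $t_j=C_2h^{-d-\xi}$, with $C_2$ so large that (3.2) holds. Then $\beta_j=C_1h^{2s-\xi}$, and (4.7) gives $\theta_j\sim t_j^{-\gamma_*}$ and $\beta_j\sim T_j^{-\gamma_*}$. Fix $n$ so large that (4.1) holds.

Choose one of the original pieces 1°–4° according to any fixed positive probabilities. Return $Y$ divided by the probability of the choice. This estimator is unbiased by (4.2), and
$$E[\hat f(y);\tau>t]=\sum E[Y(y);\sigma>t].$$
The pieces 1° and 2° contribute at most $Ct^{-\rho}$. Conditioning on $i$, we see that a piece 4° contributes at most $C\beta_j\min(1,(T_j/t)^\rho)$. For 3° we have
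$$E[\sigma A_{j,i}]=(t_j+a_{j,i}/\theta_j)\exp(a_{j,i}/\theta_j)\le Ct_j,$$
so its contribution is at most $C\theta_j\min(1,t_j/t)$. The sequences $t_j$ and $T_j$ are geometric and $\gamma_*<\rho<1$. Summation over $j$ gives the assertion.

**5. The basic inequality.** In Sections 5 and 6, $(\tau,\hat f)$ is an arbitrary nonnegative estimator unbiased on $\mathscr D$, and $f$ is a fixed interior density. The constants may now depend on $f$, but not on the estimator. We write
$$E^yV=E[\hat f(y)V].$$

Let $\varphi\in C^\infty(R^d)$ be radially nonincreasing, with $\varphi(0)=\kappa$ and $\varphi(x)=0$ for $|x|\ge\frac14$. Put $\psi(x)=\varphi(x)-\varphi(2x)\ge0$. For $g\in\{\varphi,\psi\}$ and $a\in\mathbb T$ define on the torus
$$g_{j,a}(x)=g\big((x-a)/h\big),\qquad \lambda=\int g_{j,a}\le h^d,\qquad f_{z,a}=\frac{f+zg_{j,a}}{1+z\lambda}.$$
Since $\omega_{r,p}(g_{j,a};\delta)\le Ch^{d/p}\min(1,(\delta/h)^r)$, we have $|g_{j,a}|_{\alpha,p}\le Ch^{-s}$. Hence there is $c_1\in(0,\frac18]$ such that $f_{z,a}\in\mathscr D$ whenever $|z|\le2\varepsilon$, where $\varepsilon=c_1h^{\max(s,0)}$.

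LEMMA 5.1. *For every $y$ outside a null set we have $E^y1=f(y)$ and*
$$E^y\prod_{k\le\tau}\frac{f_{z,y}(X_k)}{f(X_k)}\le f_{z,y}(y)\tag{5.2}$$
*for all $j\ge1$, both functions $g$, and all $|z|\le2\varepsilon$.*

Proof. Changing the measure on each event $\{\tau=t\}$, we see that the mean of $\hat f(y)$ under $f_{z,a}$ equals $E^y\prod_{k\le\tau}(f_{z,a}/f)(X_k)$. Outside one null set of points $y$, this is $f_{z,a}(y)$ for all $j$, $g$ and all rational $z$ and $a$. Let these tend to the given $z$ and to $y$, and apply Fatou's lemma.

This already shows why the class has to be restricted.

PROPOSITION 5.3. *No nonnegative estimator is unbiased on any of the following classes:*

1° *the class $\mathscr D$, if $s\le0$;*

2° *all $C^\infty$ densities bounded below by $\kappa$;*

3° *the densities $1-b\cos2\pi(x_1-a)$ with $0\le b<1$ and $a\in R$.*

Proof. Take $f=1$. In cases 1° and 2°, the proof of Lemma 5.1 gives (5.2) with $g=\varphi$ and $z=-c_1$ for all $j$. Almost surely no observation equals $y$, so the product tends to 1 as $j\to\infty$. Fatou's lemma gives $1\le1-c_1\kappa$, a contradiction.

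In case 3° the same argument, with $b\to1$ and $a\to y_1$, gives $E^y\prod_{k\le\tau}(1-\cos2\pi(X_{k,1}-y_1))=0$ for almost every $y$. The product is a.s. positive, so this contradicts $E^y1=1$.

From now on $s>0$. For given $g$, $j$ and $y$ put
$$V=\sum_{k\le\tau}\frac{g_{j,y}(X_k)}{f(X_k)},\qquad S=V-\lambda\tau,\qquad \mu_y(t)=E^y\min(1,\tau/t).$$
The terms of $V$ lie in $[0,1]$. Thus $S$ is a smoothed excess of observations near $y$.

LEMMA 5.4. *For $y$ as in Lemma 5.1, all $j\ge1$ and all $t>0$,*
$$\big|E^y[e^{-\tau/T_j}S;\ \tau\le t]-g(0)\big|\le C\,R_j(y,t),$$
*where*
$$R_j(y,t)=h^s+h^d+h^{-s}\mu_y(T_j)+\sqrt{\mu_y(t)}+h^{-s}\sqrt{\mu_y(t)\mu_y(T_j)}.$$

Proof. We have $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$. Therefore the product in (5.2) is at least
$$\exp\big((z-z^2)V-z\lambda\tau\big)=\exp\big((z-z^2)S-z^2\lambda\tau\big).$$
Choose $z_\pm$ with $z_\pm-z_\pm^2=\pm\varepsilon$ and $|z_\pm|\le2\varepsilon$. Then $z_\pm^2\lambda\le1/T_j$. Put $D=e^{-\tau/T_j}$ and $\zeta=g(0)-\lambda f(y)$. Since $f_{z,y}(y)=f(y)+z\zeta/(1+z\lambda)$, inequality (5.2) gives
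$$E^y[De^{\pm\varepsilon S}]\le f(y)\pm\varepsilon\zeta+C\varepsilon^2.$$
Also $f(y)-E^yD\le\mu_y(T_j)$. Adding the two inequalities and using $\cosh x\ge1+x^2/2$, we obtain
$$E^y[DS^2]\le2\varepsilon^{-2}\mu_y(T_j)+C.$$
Using $e^x\ge1+x$ in each of them separately, we obtain
$$|E^y[DS]-\zeta|\le\varepsilon^{-1}\mu_y(T_j)+C\varepsilon.$$
Finally, the Schwarz inequality gives $|E^y[DS;\tau>t]|\le(\mu_y(t)E^y[DS^2])^{1/2}$. These three bounds prove the lemma.

**6. The inverse theorems.** By Lemma 5.4, an unbiased estimator with a light tail must favor the points $y$ near which the sample has an excess of observations. A bona fide estimator can exploit only the excesses which actually occur somewhere in a typical sample. This is the source of the logarithm.

THEOREM 6.1. *Let $s>0$ and let $f\in\mathscr D$ be interior. There is $c>0$ such that every bona fide estimator unbiased on $\mathscr D$ satisfies, under $f$,*
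$$\limsup_{t\to\infty}\,t^\gamma(\log t)^\eta\Pr\{\tau>t\}\ge c\qquad\text{and}\qquad E\tau^\gamma=\infty.$$

Proof. We may assume that $\Pr\{\tau>t\}=O(t^{-\gamma})$, since otherwise both assertions hold. Put
$$H(t)=t^\gamma E\min\big(1,\sqrt{\tau/t}\big),\qquad t_j=T_jj^{-1-2\eta}.$$
By (2.3), $T_j^\gamma=h^{-s}$ and $t_j^\gamma=h^{-s}j^{-2\eta}$. We shall show that
$$\liminf_{j\to\infty}\,j^\eta\big(H(t_j)+H(T_j)\big)\ge c.\tag{6.2}$$

Since $\int\hat f=1$, we have $\int\mu_y(t)\,dy=E\min(1,\tau/t)\le t^{-\gamma}H(t)$. Apply Lemma 5.4 with $g=\varphi$ and $t=t_j$, integrate over $y$, and use the Schwarz inequality. This gives
$$\kappa\le\int E^y[S_+;\ \tau\le t_j]\,dy+Cj^\eta\big(H(t_j)+H(T_j)\big)+o(1).\tag{6.3}$$

Let $S_k(y)$ be defined like $S$, with $k$ in place of $\tau$. For a suitable $C_3$, the following two inequalities hold simultaneously for all $y$, outside an event of probability $O(T_j^{-2})$:
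$$S_k(y)\le C_3\big(\sqrt{kh^dj}+j\big)\quad\text{for }k\le T_j,\qquad S_k(y)\le C_3\quad\text{for }k\le h^{-d/2}.$$

To see the first one, note that the summands of $S_k(y)$ are centered, bounded by 1, and of variance at most $h^d$. By Bernstein's inequality, $\Pr\{S_k(y)>\sqrt{2kh^dx}+x\}\le e^{-x}$. Take for $x$ a large multiple of $j$, and sum over $k\le T_j$ and over a net of mesh $h/T_j$. Moving $y$ to the net changes $S_k(y)$ by $O(1)$.

For the second one, cover $\mathbb T$ by $O(h^{-d})$ cubes of side $2h$ in such a way that the support of each $\varphi_{j,y}$ lies in one of them. The probability that some cube contains at least $k_0$ of the first $\lfloor h^{-d/2}\rfloor$ observations is at most $Ch^{-d}(Ch^{d/2})^{k_0}$. This is $O(T_j^{-2})$ for a large fixed $k_0$.

On the exceptional event we use $S_+\le\tau\le T_j$. Thus, for every fixed $K$, the integral in (6.3) is at most
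$$\frac C{T_j}+\int E^y[V;\tau\le K]\,dy+C_3\Pr\{\tau>K\}+C_3\,j\Pr\{\tau>h^{-d/2}\}+C_3\sqrt{h^dj}\;E[\sqrt\tau;\ \tau\le t_j].$$
The second term does not exceed
$$E\Big[\sum_{k\le\tau}\int_{|y-X_k|\le h}\hat f(y)\,dy;\ \tau\le K\Big],$$
which tends to 0 by dominated convergence. The first and the fourth terms also tend to 0. The last term is at most
$$C_3\sqrt{h^djt_j}\;t_j^{-\gamma}H(t_j)=C_3\,j^\eta H(t_j).$$
Letting $j\to\infty$ and then $K\to\infty$, we obtain (6.2).

Suppose that $\Pr\{\tau>t\}\le A\,t^{-\gamma}(\log t)^{-\eta}$ for some $A>0$ and all large $t$. Since $\gamma<\frac12$, it follows that for large $t$
$$H(t)=t^{\gamma-1/2}\int_0^t\Pr\{\tau>x\}\frac{dx}{2\sqrt x}\le CA(\log t)^{-\eta}.$$
As $\log t_j\sim\log T_j\sim j$ for large $j$, (6.2) bounds $A$ from below. This proves the first assertion.

Finally, $0<\gamma<\frac12$ gives $\sum_j(H(t_j)+H(T_j))\le CE\tau^\gamma$. The series diverges by (6.2), because $\eta<1$.

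An unnormalized estimator may put very large weights on very unlikely samples, so the preceding argument does not apply to it. We compare instead a ball centered at $y$ with the annuli which fill it.

THEOREM 6.4. *Let $s>0$ and let $f\in\mathscr D$ be interior. Every nonnegative estimator unbiased on $\mathscr D$ satisfies, under $f$,*
$$E[\hat f(y)\,\tau^{\gamma_*}]=\infty\qquad\text{for almost every }y.$$

Proof. Let $y$ be as in Lemma 5.1, and suppose that $E^y\tau^{\gamma_*}<\infty$. With $\xi$ as in (4.7), put $t_j=h^{-d-\xi}\le T_j$ and
$$u_j=t_j^{\gamma_*}\mu_y(t_j)=h^{-\xi}\mu_y(t_j),\qquad v_j=T_j^{\gamma_*}\mu_y(T_j)=h^{\xi-2s}\mu_y(T_j).$$
For an increasing geometric sequence $x_j$ we have $\sum_jx_j^{\gamma_*}\min(1,\tau/x_j)\le C\tau^{\gamma_*}$. Hence $u_j$ and $v_j$ are summable, and so is
$$R_j:=R_j(y,t_j)=h^s+h^d+h^{s-\xi}v_j+h^{\xi/2}\sqrt{u_j}+\sqrt{u_jv_j}.$$

Denote by $V_j^\varphi$ and $V_j^\psi$ the sums $V$ corresponding to the two choices of $g$. Since $\varphi(0)=\kappa$, Lemma 5.4 gives
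$$E^y[V_j^\varphi;\ \tau\le t_j]\ge\kappa-CR_j.$$
On the other hand, $\psi(0)=0$ and $\lambda E^y[\tau;\tau\le t_j]\le h^dt_j\mu_y(t_j)=u_j$. Since $e^{-\tau/T_j}\ge e^{-1}$ for $\tau\le t_j$, the same lemma gives
$$E^y[V_j^\psi;\ \tau\le t_j]\le C(R_j+u_j).$$

Now $\varphi_{k,y}=\sum_{j\ge k}\psi_{j,y}$ except at the point $y$, and almost surely no observation equals $y$. Since $t_j$ increases, we conclude that
$$\kappa-CR_k\le\sum_{j\ge k}E^y[V_j^\psi;\ \tau\le t_k]\le C\sum_{j\ge k}(R_j+u_j).$$
This is impossible for large $k$.

The direct and the inverse theorems, together with Proposition 5.3, give

COROLLARY 6.5. *A bona fide estimator unbiased on $\mathscr D$ exists if and only if $\alpha>d/p$. In that case, for $q>0$:*

1° *there is such an estimator with $\sup_{f\in\mathscr D}E\tau^q<\infty$ if and only if $q<s/(2s+d)$;*

2° *there is a nonnegative estimator unbiased on $\mathscr D$ with $\sup_{f\in\mathscr D}\sup_yE[\hat f(y)\tau^q]<\infty$ if and only if $q<1-\sqrt{d/(2s+d)}$.*

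**7. Comments.** For $d=p=1$, $r=2$ and $\alpha<2$, the condition in (2.1) is the periodic form of the smoothness condition in [4]. Corollary 6.5 shows that, given the lower bound $\kappa$, the bias can be removed exactly when $\alpha>1$. The exponents increase with $s$ on the whole half-line, so there is no saturation at order two.

The mean sample size of an unbiased bona fide estimator is infinite at every interior density. Without the normalization it can be made finite, as explained before Theorem 4.6. We have made no claim about the variance of the resulting estimator.

The constructions use the parameters of $\mathscr D$. Proposition 5.3 shows that neither the bound for the modulus of smoothness nor the lower bound can in general be dispensed with. Densities on the whole line, where the lower bound would have to decrease at infinity, are not treated here.

REFERENCES

[1] C. Andrieu and G. O. Roberts, *The pseudo-marginal approach for efficient Monte Carlo computations*, Ann. Statist. 37 (2009), pp. 697–725.

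[2] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead, *Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes*, J. Roy. Statist. Soc. Ser. B 68 (2006), pp. 333–382.

[3] J. Blanchet and F. Zhang, *Exact simulation for multivariate Itô diffusions*, Adv. in Appl. Probab. 52 (2020), pp. 1003–1034.

[4] Z. Ciesielski, *Asymptotic nonparametric spline density estimation*, Probab. Math. Statist. 12 (1991), pp. 1–24.

[5] A. Derumigny and J. Schmidt-Hieber, *On lower bounds for the bias-variance trade-off*, Ann. Statist. 51 (2023), pp. 1510–1541.

[6] O. Holtz, F. Nazarov and Y. Peres, *New coins from old, smoothly*, Constr. Approx. 33 (2011), pp. 331–363.

[7] M. Huber, *Nearly optimal Bernoulli factories for linear functions*, Combin. Probab. Comput. 25 (2016), pp. 577–591.

[8] P. E. Jacob and A. H. Thiery, *On nonnegative unbiased estimators*, Ann. Statist. 43 (2015), pp. 769–784.

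[9] M. S. Keane and G. L. O'Brien, *A Bernoulli factory*, ACM Trans. Model. Comput. Simul. 4 (1994), pp. 213–219.

[10] R. C. Liu and L. D. Brown, *Nonexistence of informative unbiased estimators in singular problems*, Ann. Statist. 21 (1993), pp. 1–13.

[11] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer-Verlag, 1975.

[12] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015), pp. 1026–1043.

[13] M. Rosenblatt, *Remarks on some nonparametric estimates of a density function*, Ann. Math. Statist. 27 (1956), pp. 832–837.

[14] T. Rychlik, *A class of unbiased kernel estimates of a probability density function*, Appl. Math. (Warsaw) 22 (1995), pp. 485–497.
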